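# Adversarial vulnerability of quantum classifiers from the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wittek stated an explicit bound, of order $d^{-1/2}$, on the perturbations that an imperfect classifier of Haar-random elements of $SU(d)$ can withstand. Existing arguments rest on Ricci curvature and lose up to a factor of two in the squared bound. We give a short proof that uses one determinant and the maximum principle, with no curvature, isoperimetry or logarithmic Sobolev inequality. It yields the stated bound, slightly improved, for every classifier of quantum states or channels in every dimension. For abstract labels that depend on the global phase, it yields the stated bound when the dimension is large. For such labels in the remaining dimensions we fall short: a supplementary curvature argument gives the bound with the number 2 inside its logarithm replaced by 15.

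---

Quantum classifiers act on spaces whose dimension is exponential in the number of qubits. In such spaces almost every point lies near any set of appreciable measure, including the set on which a classifier errs. Mahloujifar, Diochnos and Mahmoody [2] turned this fact into a general limit on adversarial robustness. Liu and Wittek [1] carried it over to quantum classification. Their main result, Theorem 1 of [1], concerns a classifier on $SU(d)$ with risk $\mu(\mathcal M)$. It states that if the adversarial risk under perturbations of size $\epsilon$ is at most $R$, then

$$\epsilon^2<\frac4d\ln\frac{2}{\mu(\mathcal M)(1-R)}. \tag{1}$$

The known routes to such bounds start from the Ricci curvature of $SU(d)$. One then applies Gromov's isoperimetric comparison theorem [3], as in [1], or a functional inequality implied by curvature, such as the Bakry–Émery logarithmic Sobolev inequality [4,5].

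These routes do not quite reach (1). Appendix B of [1] enlarges the error set by $\epsilon_1$ and then by $\epsilon_2$, but uses $\epsilon_1^2+\epsilon_2^2$ where $(\epsilon_1+\epsilon_2)^2$ is needed. What that argument establishes is

$$\epsilon\le\frac{2}{\sqrt d}\left(\sqrt{\ln\frac{\sqrt2}{\mu(\mathcal M)}}+\sqrt{\ln\frac{\sqrt2}{1-R}}\right), \tag{2}$$

which is the form quoted by Liao et al. [6]. When $\mu(\mathcal M)=1-R$, it allows $\epsilon^2$ to be twice as large as (1) does. We know of no earlier proof of (1).

In this paper we bound the product $\mu(\mathcal M)(1-R)$ in a single step. The product is one value of an analytic function on a half-plane, and the Cauchy–Schwarz inequality controls that function on the boundary. We first fix the setting, in which Alice classifies an input that Bob may perturb.

**Definition 1.** Let $d\ge2$, and let $\mu$ be the Haar probability measure on $SU(d)$. Alice's classifier $h$ and the ground truth $c$ are measurable maps from $SU(d)$ to a countable set of labels. The error set is $\mathcal M=\{U:h(U)\ne c(U)\}$, and the *risk* is $\mu(\mathcal M)$.

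**Definition 2.** Distances are measured in the unnormalised Hilbert–Schmidt norm, $\|X\|^2=\mathrm{Tr}\,X^\dagger X$. Let $\mathcal M_\epsilon$ be the set of points at distance at most $\epsilon$ from $\mathcal M$. The *adversarial risk* is $\mu(\mathcal M_\epsilon)$. Throughout, $\mu(\mathcal M)>0$ and $R<1$, since otherwise (1) has no content.

**Definition 3.** Let $\omega=e^{2\pi i/d}$, which generates the global phases in $SU(d)$. The problem is *phase-blind* if $\omega\mathcal M=\mathcal M$.

A problem is phase-blind whenever its labels are functions of the state $U|b\rangle\langle b|U^\dagger$ or of the channel $\rho\mapsto U\rho U^\dagger$. Liu and Wittek disregard global phases in their applications, although their Theorem 1 does not list this as a hypothesis.

**Theorem 1.** For a phase-blind problem with adversarial risk at most $R$,

$$\epsilon^2\le\frac4d\ln\frac{1}{\mu(\mathcal M)(1-R)}.$$

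In particular, (1) holds.

*Proof.* We outline the argument here and give it in full in Appendices A and B. On $U(d)$, consider averaging against the normalised kernel $|\det(X+Y)|^{2z-d}$. Every eigenvalue of this operator is a product of factors $(z-a)/(z+a)$ with $a>0$, so the operator extends to a contraction for all $\mathrm{Re}\,z\ge0$. At $z=d/2$ it is Haar averaging. As $z\to+\infty$, its matrix element between two sets at distance $\epsilon$ decays at exponential rate at least $\epsilon^2/4$. The maximum principle carries this decay back to $z=d/2$. If $p$ is the product of the measures of the two sets, the result is $p\le e^{-d\epsilon^2/8}\sqrt p$. $\square$

Several ingredients come from elsewhere. The character expansion of this kernel is known from the theory of Stein–Sahi representations; see Neretin [7, Theorem 3.11]. We rederive the case we need. The Phragmén–Lindelöf step is the one Coulhon and Sikora [8, Proposition 2.2] use for heat kernels, combined with complex powers as in Stein interpolation [9]. The inequality we prove on $U(d)$ has the form of Maurey's property $(\tau)$ [10]. Bianchi and Kelly's Fourier-analytic proof of the Blaschke–Santaló inequality [11] bounds a product of volumes in a related spirit.

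*Phase-sensitive labels in high dimension—* Suppose now that $U$ and $\omega U$ may receive different labels. A function of moderate gradient changes little on average under multiplication by $\omega$, so the same argument applies with a small loss.

**Theorem 2a.** For any problem with adversarial risk at most $R$ and $\epsilon<2/\pi$,

$$\epsilon^2\le\frac4d\ln\frac{(1-\pi\epsilon/2)^{-2}}{\mu(\mathcal M)(1-R)}.$$

Consequently (1) holds for every problem with $\epsilon^2\le1/30$. It also holds, with no assumption on $\epsilon$, whenever

$$d\ge120\ln\frac{2}{\mu(\mathcal M)(1-R)}. \tag{3}$$

*Proof.* We join $U$ to $\omega U$ by a path in $SU(d)$ with a random direction, which is nearly orthogonal to any given gradient. The details are in Appendix C. $\square$

For example, with a risk of $1\%$ and $R=0.99$, condition (3) holds from eleven qubits onward.

*Phase-sensitive labels in any dimension—* For the remaining case we supplement the argument with a known curvature inequality. This is the only place where curvature enters.

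**Theorem 2b.** For any problem with adversarial risk at most $R$,

$$\epsilon^2<\frac4d\ln\frac{15}{\mu(\mathcal M)(1-R)}.$$

This bound implies (2).

*Proof.* We extend functions from $SU(d)$ to $U(d)$ and show that each integral shrinks by less than a factor of $\sqrt{15}$. See Appendix D. $\square$

*Other applications—* Lemma 1 below, applied to indicator functions, shows that any two subsets of $U(d)$ at distance at least $\epsilon$ have Haar measures with product at most $e^{-d\epsilon^2/4}$. So if Alice's inputs are drawn from $U(d)$, Theorem 1 holds with no assumption about phases. Earlier bounds on $U(d)$ were deduced from those on $SU(d)$ [5]. Here the deduction runs the other way.

*Discussion—* The proof of Theorem 1 uses Weyl's formulas, a beta integral and the Phragmén–Lindelöf principle. None of these is a concentration statement. Because the two sets are treated together, there is no intermediate set of measure $1/2$ and no two-stage enlargement.

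We have not proved (1) with its constant 2 when the labels depend on the global phase, $\epsilon^2>1/30$, and (3) fails. There Theorem 2b retains the coefficient $4/d$ and exceeds the right side of (1) by $(4/d)\ln 7.5$. The certification costs discussed in [1] are applications of (1) and are not treated here.

## Appendix A: An inequality on the unitary group

Let $\nu$ be the Haar probability measure on $U(d)$. For $X,Y\in U(d)$, let $\theta_1,\dots,\theta_d\in(-\pi,\pi]$ be the eigenphases of $X^\dagger Y$, and put $\ell(X,Y)^2=\sum_k\theta_k^2$. Since $|1-e^{i\theta}|\le|\theta|$, we have $\|X-Y\|\le\ell(X,Y)$.

**Lemma 1.** Let $f,g\ge0$ be bounded measurable functions on $U(d)$ with $f(X)g(Y)\le e^{d\,\ell(X,Y)^2/4}$ for all $X,Y$. Then $\int f\,d\nu\int g\,d\nu\le1$.

We use three classical facts.

(i) *The Weyl formulas and the Peter–Weyl theorem* [12]. The irreducible representations of $U(d)$ are indexed by integers $n_1>\dots>n_d$, and the trivial one has $n_j=d-j$. Write $\Delta(\theta)=\det(e^{i(d-j)\theta_k})$. The character is $\chi_{\mathbf n}=\det(e^{in_j\theta_k})/\Delta(\theta)$. The dimension $D_{\mathbf n}$ is a constant depending on $d$ times $\prod_{j<k}(n_j-n_k)$. Under $\nu$ the eigenphases have density $|\Delta(\theta)|^2/(d!\,(2\pi)^d)$. The spaces of matrix entries of the irreducible representations form an orthogonal decomposition of $L^2(\nu)$.

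(ii) *Cauchy's beta integral* [13]. For $s\ge0$ and $p\in\mathbb Z$,

$$c_p:=\int_{-\pi}^{\pi}\cos^{2s}(\theta/2)\,e^{ip\theta}\frac{d\theta}{2\pi}=\frac{4^{-s}\,\Gamma(2s+1)}{\Gamma(s+1+p)\,\Gamma(s+1-p)}.$$

(iii) *The Phragmén–Lindelöf principle* [8, Theorem 2.1]. Let $G$ be holomorphic in a sector of opening $\pi/\kappa$, with $\kappa\ge1$, and continuous on its closure. Suppose $|G(z)|\le Ce^{C|z|^\beta}$ for some $0\le\beta<\kappa$. Then any bound on $|G|$ along the two boundary rays holds throughout the sector.

*Proof of Lemma 1.* For real $s\ge0$, put $z=s+d/2$ and

$$k_s(W)=\Big|\det\frac{1+W}{2}\Big|^{2s},\qquad m_s=\int k_s\,d\nu,$$

$$(K_z\varphi)(X)=\frac1{m_s}\int k_s(X^\dagger Y)\,\varphi(Y)\,d\nu(Y).$$

In terms of the eigenphases of $W$, we have $k_s=\prod_k\cos^{2s}(\theta_k/2)$.

*Step 1: the eigenvalues.* By Schur's lemma, $K_z$ acts on the matrix entries of the representation $\mathbf n$ as the scalar $b_{\mathbf n}=\int k_s\chi_{\mathbf n}\,d\nu/(m_sD_{\mathbf n})$. Inserting (i) and expanding the two determinants gives

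$$\int k_s\chi_{\mathbf n}\,d\nu=\det\big(c_{n_j-d+k}\big)_{j,k=1}^d .$$

Put

$$w(n)=\frac1{\Gamma(s+1+n)\,\Gamma(s+d-n)}.$$

By (ii), $c_{n-d+k}=w(n)P_k(n)$, where

$$P_k(n)=4^{-s}\,\Gamma(2s+1)\prod_{i=1}^{d-k}(s+1+n-i)\prod_{i=1}^{k-1}(s+d-n-i).$$

Each $P_k$ is a polynomial of degree $d-1$. Hence $\det(P_k(n_j))$ is the Vandermonde product $\prod_{j<k}(n_j-n_k)$ times a number independent of $\mathbf n$. The Vandermonde product cancels against $D_{\mathbf n}$. Since $K_z1=1$, we conclude that

$$b_{\mathbf n}=\frac{w(n_1)\cdots w(n_d)}{w(0)\cdots w(d-1)}. \tag{A1}$$

*Step 2: contraction on a half-plane.* The function $w$ is symmetric about $(d-1)/2$. For $n\ge(d-1)/2$,

$$w(n+1)=\frac{z-a}{z+a}\,w(n),\qquad a=n+1-\frac d2>0 .$$

The integers $0,\dots,d-1$ are the $d$ integers closest to $(d-1)/2$. Order them by distance from that point, and order the distinct integers $n_j$ in the same way. Each $n_j$ is then at least as far out as its partner. So (A1) is a finite product of factors $(z-a)/(z+a)$ with $a>0$.

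These factors are holomorphic and have modulus at most 1 for $\mathrm{Re}\,z\ge0$. We use this formula for the eigenvalues to define $K_z$ on the whole closed half-plane. The result is a strongly continuous family of contractions of $L^2(\nu)$, holomorphic in the interior.

*Step 3: the maximum principle.* Let $I=\int f\,d\nu\int g\,d\nu$. For $\mathrm{Re}\,z\ge0$, define

$$\Phi(z)=\int f^{\frac12+\frac zd}\;K_z\big(g^{\frac12+\frac zd}\big)\,d\nu ,$$

where powers of 0 are 0. This function is continuous, and holomorphic in the interior. Since $k_0=1$, we have $\Phi(d/2)=I$. By Step 2 and Cauchy–Schwarz, $|\Phi(z)|\le Ce^{C|z|}$ everywhere, and $|\Phi|\le\sqrt I$ on the imaginary axis.

Now take $z=s+d/2$ with $s\ge0$. The inequality $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$ gives $k_s(X^\dagger Y)\le e^{-s\ell(X,Y)^2/4}$. By hypothesis, therefore, $(f(X)g(Y))^{s/d}\,k_s(X^\dagger Y)\le1$, and

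$$0\le\Phi(s+d/2)\le I/m_s .$$

As $s\to\infty$, we have $m_s^{1/s}=\|k_1\|_{L^s}\to\max k_1=1$. Thus for each $\delta>0$, the function $G(z)=e^{-\delta z}\Phi(z)$ is bounded on the positive real axis.

Applying (iii) in the two quadrants, with $\kappa=2$ and $\beta=1$, shows that $G$ is bounded on the half-plane. Applying it in the half-plane, with $\kappa=1$ and $\beta=0$, gives $|G|\le\sqrt I$. Setting $z=d/2$ and letting $\delta\to0$ yields $I\le\sqrt I$. $\square$

## Appendix B: Proof of Theorem 1

We first transfer Lemma 1 to $SU(d)$. For a function $f$ on $SU(d)$, write $f_*(U)=\min\{f(U),f(\omega U)\}$.

**Lemma 2.** Let $f,g\ge0$ be bounded measurable functions on $SU(d)$ with

$$f(U)g(V)\le e^{d\|U-V\|^2/4}\quad\text{for all }U,V. \tag{B1}$$

Then $\int f_*\,d\mu\int g_*\,d\mu\le1$.

*Proof.* Each $X\in U(d)$ is uniquely $e^{i\alpha}U$ with $0\le\alpha<2\pi/d$ and $U\in SU(d)$. By invariance of $\nu$, the phase $\alpha$ is uniform, and $U$ is independent of it with law $\mu$ (see also [5, Lemma 16]). Write $Y=e^{i\beta}V$ in the same way. It suffices to check that $X\mapsto f_*(U)$ and $Y\mapsto g_*(V)$ satisfy the hypothesis of Lemma 1.

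Let $\theta_k$ be the eigenphases of $X^\dagger Y$, and let $\bar\theta$ be their mean. For $j\in\{-1,0,1\}$, the matrix $\omega^jU^\dagger V$ has eigenvalues $e^{i(\theta_k+\gamma_j)}$, where $\gamma_j=\alpha-\beta+2\pi j/d$. For each such $j$, (B1) gives

$$f_*(U)g_*(V)\le e^{d\|1-\omega^jU^\dagger V\|^2/4},$$

and

$$\|1-\omega^jU^\dagger V\|^2\le\sum_k(\theta_k+\gamma_j)^2=\ell(X,Y)^2+d\big[(\bar\theta+\gamma_j)^2-\bar\theta^2\big].$$

Since $\det(U^\dagger V)=1$, the numbers $\bar\theta+\gamma_j$ are three consecutive multiples of $2\pi/d$. Since $\gamma_{-1}<0<\gamma_1$, they include the multiple obtained by rounding $\bar\theta$ toward zero. For that $j$ the bracket is at most 0, as required. $\square$

Now let $f$ be the indicator of $\mathcal M$, and let $g$ be $e^{d\epsilon^2/4}$ times the indicator of the complement of $\mathcal M_\epsilon$. These functions satisfy (B1). If $\omega\mathcal M=\mathcal M$, then also $\omega\mathcal M_\epsilon=\mathcal M_\epsilon$, so $f_*=f$ and $g_*=g$. Lemma 2 gives

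$$\mu(\mathcal M)(1-R)\,e^{d\epsilon^2/4}\le1,$$

which is Theorem 1. $\square$

## Appendix C: Proof of Theorem 2a

Let $F(U)$ be the distance from $U$ to $\mathcal M$, and put

$$f=e^{-d\epsilon F/2},\qquad g=e^{d\epsilon F/2-d\epsilon^2/4}. \tag{C1}$$

These functions satisfy (B1), because $F$ is 1-Lipschitz and $2\epsilon r-\epsilon^2\le r^2$. Since $F=0$ on $\mathcal M$ and $F>\epsilon$ outside $\mathcal M_\epsilon$,

$$\int f\,d\mu\int g\,d\mu\ge\mu(\mathcal M)(1-R)\,e^{d\epsilon^2/4}. \tag{C2}$$

For traceless anti-Hermitian $H$, let $\partial_Hf(U)$ be the derivative of $f(Ue^{tH})$ at $t=0$. As $f$ is Lipschitz, for almost every $U$ we have $\partial_Hf=\mathrm{Tr}(\xi^\dagger H)$. Here the gradient $\xi=\xi(U)$ is traceless and anti-Hermitian, and $\|\xi\|\le(d\epsilon/2)f$.

For a unit vector $v$, put $H_v=2\pi i(1/d-|v\rangle\langle v|)$. This matrix is traceless and anti-Hermitian, and $e^{H_v}=\omega$. Integrating along $Ue^{tH_v}$ for $0\le t\le1$ and using invariance of $\mu$, we obtain

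$$\int|f(\omega U)-f(U)|\,d\mu\le\int|\partial_{H_v}f|\,d\mu=2\pi\int|\langle v|\xi|v\rangle|\,d\mu .$$

For uniformly random $v$ and traceless $\xi$, the mean of $|\langle v|\xi|v\rangle|^2$ is $\|\xi\|^2/(d(d+1))$. Averaging over $v$ therefore bounds the left side by $\pi\epsilon\int f\,d\mu$. Hence

$$\int f_*\,d\mu=\int f\,d\mu-\frac12\int|f(\omega U)-f(U)|\,d\mu\ge\Big(1-\frac{\pi\epsilon}2\Big)\int f\,d\mu .$$

The same holds for $g$. Lemma 2 and (C2) now give the inequality of Theorem 2a.

If $\epsilon^2\le1/30$, then $(1-\pi\epsilon/2)^{-2}<2$, so (1) holds. Finally, assume (3), and let $\epsilon_0^2\le1/30$ denote the right side of (1). If $\epsilon\ge\epsilon_0$, then $\mu(\mathcal M_{\epsilon_0})\le R$ as well. The case just proved would give $\epsilon_0^2<\epsilon_0^2$, so $\epsilon<\epsilon_0$. $\square$

## Appendix D: Proof of Theorem 2b

The Ricci curvature of $SU(d)$ in the Hilbert–Schmidt metric is $d/2$ [4]. The Riemannian Prékopa–Leindler inequality [14] therefore gives the following. Let $0<u<1$, and let $\varphi,\varphi_0,\varphi_1$ be positive continuous functions on $SU(d)$ such that

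$$\varphi(Ue^{uH})\ge e^{-u(1-u)d\|H\|^2/4}\,\varphi_0(U)^{1-u}\varphi_1(Ue^H)^u$$

for all $U$ and all traceless anti-Hermitian $H$. Then $\int\varphi\,d\mu\ge(\int\varphi_0\,d\mu)^{1-u}(\int\varphi_1\,d\mu)^u$.

Take $f,g$ from (C1), and define on $U(d)$

$$\tilde f(X)=\inf_{V\in SU(d)}\frac{e^{d\|X-V\|^2/4}}{g(V)},\qquad \tilde g(Y)=\inf_{X\in U(d)}\frac{e^{d\|X-Y\|^2/4}}{\tilde f(X)} .$$

These functions are positive and continuous, and they satisfy the hypothesis of Lemma 1. On $SU(d)$ we have $\tilde f\ge f$ and $\tilde g\ge g$.

Put $H'=H+2\pi i/d$ and $X(u)=Ue^{uH'}$. For any unitary $V$, the function $q(u)=\frac d4\|X(u)-V\|^2$ satisfies

$$q''=-\frac d2\,\mathrm{Re}\,\mathrm{Tr}\big(V^\dagger X(u)H'^2\big)\le\frac d2\|H'\|^2=\frac d2\|H\|^2+2\pi^2 .$$

Therefore

$$q(u)\ge(1-u)q(0)+uq(1)-u(1-u)\Big(\frac d4\|H\|^2+\pi^2\Big).$$

This inequality survives adding constants and taking infima, so it holds for $\ln\tilde f(X(u))$ and $\ln\tilde g(X(u))$. We may thus apply the Prékopa–Leindler inequality to

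$$\varphi(U)=e^{\pi^2u(1-u)}\tilde f(e^{2\pi iu/d}U),\qquad\varphi_0(U)=f(U),\qquad\varphi_1(U)=f(\omega U).$$

It gives $\int\tilde f(e^{2\pi iu/d}U)\,d\mu(U)\ge e^{-\pi^2u(1-u)}\int f\,d\mu$. Integrating over $u$ yields $\int\tilde f\,d\nu\ge J\int f\,d\mu$, where

$$J=\int_0^1e^{-\pi^2u(1-u)}du=e^{-\pi^2/4}\sum_{k\ge0}\frac{(\pi^2/4)^k}{k!\,(2k+1)} .$$

The same holds for $g$. The first seven terms of the series give $J>0.2585>15^{-1/2}$. By Lemma 1, $\int f\,d\mu\int g\,d\mu\le J^{-2}<15$, and (C2) gives the stated bound.

To deduce (2), put $x=\ln(\sqrt2/\mu(\mathcal M))$, $y=\ln(\sqrt2/(1-R))$ and $m=\frac12\ln8>1$. Since $\mu(\mathcal M)\le R$, we have $e^{-x}+e^{-y}\le2e^{-m}$. The function $e^{-me^t}+e^{-me^{-t}}$ has minimum $2e^{-m}$, because its derivative has the sign of $m\sinh t-t$. It follows that $xy\ge m^2$. Hence

$$(\sqrt x+\sqrt y)^2\ge x+y+\ln8=\ln\frac{16}{\mu(\mathcal M)(1-R)}>\frac{d\epsilon^2}{4},$$

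which gives (2). $\square$
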